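# Territorial Equilibria of a Two-Player Poisson Game with Pointwise Control and State Constraints Are PPAD-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two players with a common tracking objective control the two halves of a square through the right-hand side of the Poisson equation. The controls lie between 0 and 1, and the state must stay above an obstacle. If both players are held to the state constraint everywhere, an $\varepsilon$-equilibrium can be found in time polynomial in $1/\varepsilon$ and the size of the data. The problem is shown to become PPAD-complete if each player is held to this constraint only on their own half. This holds for every fixed positive rational cost of control, for spline data bounded in $C^\nu$ with any fixed $\nu\ge1$, and under a uniform Slater condition. For the game with the shared constraint, under the same assumptions, it is NP-hard to decide whether some equilibrium keeps the state below given values at given points.

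**Key words:** *generalized Nash equilibrium problem, PDE-constrained optimization, state constraints, PPAD, balayage*

**Mathematics Subject Classification:** *49M, 65K, 68Q, 91A, 31A*

## 1 Introduction

When several agents act on one diffusive system and its state has to respect a bound, the decision of each agent changes what is feasible for the others. Hintermüller and Surowiec [10] modeled this as a generalized Nash equilibrium problem (GNEP) in function space. They proved existence, combined a Moreau–Yosida penalty with a nonsmooth Newton method, and named globalization, path-following and multigrid as the next steps. Behind this program lies a basic question. Can the quasi-variational inequalities that arise from such games be solved about as efficiently as optimal control problems?

The method of [10] gives every player the same multiplier for the state constraint. It was later understood that this *variational* equilibrium solves a single convex control problem [7, 11]. Subsequent methods treat variational equilibria of more general games [12], monotone games [21], and different observation regions with a sufficiently large cost of control [15]. For general quasi-variational inequalities, limit points of augmented Lagrangian iterates are analyzed in [13], and games with hyperbolic equations are studied in [2]. To our knowledge, the cost of computing an equilibrium in which the players carry different parts of the constraint has not been determined.

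We determine it for a very simple game. Two players have the same strongly convex objective, and each controls one half of a square. An equilibrium is *territorial* if each player answers for the state constraint only on their own half. Such equilibria exist, and they are equilibria of the game in [10]. We prove that approximating one is PPAD-complete, with the accuracy given in unary. Unless all problems in PPAD can be solved in polynomial time, no method solves this game for all data with work polynomial in the inverse accuracy. A large fixed cost of control does not help, nor do bounds on any fixed number of derivatives of the data or a uniform version of the constraint qualification in [10]. We also prove that selecting among the equilibria of the game in [10], by means of upper bounds on the state, is NP-hard.

PPAD, introduced in [17], captures the complexity of approximate Brouwer fixed points and of Nash equilibria of finite games [4, 5]. Hardness results for finite dimensional variational and quasi-variational inequalities can be found in [1, 14]. Closest to ours is the theorem of Papadimitriou and Peng [18] on public goods in directed networks, whose equilibrium equation we use as an intermediate problem. In these works the interaction between the variables is part of the input. Here it is the fixed, symmetric and nonlocal Green's function of a square, and only the target and the obstacle may be chosen.

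Our task is therefore to make the players build a directed network themselves. We choose the data so that the state is pinned to the obstacle at many small spots. These act as grounded walls, as in the "crushed ice" problem [20], and confine the influence of the controls to narrow streets. Deviations obtained by sweeping (balayage) show that this happens at *every* sufficiently accurate territorial equilibrium.

Section 2 contains the games and the main theorems. Section 3 encodes fixed point problems by lattice networks, Section 4 estimates the screened Green's function, and Section 5 completes the proofs. For Brownian motion and classical potential theory we refer to [19].

## 2 Two GNEPs in Function Space

Let $\Omega=(-1,1)^2$, and let $B_1$ and $B_2$ be its open left and right halves. The line $x_1=0$ is the *interface*. We write $G$ both for the inverse of the Dirichlet Laplacian $-\Delta$ and for its kernel. We set $t_+=\max(0,t)$ and $[t]=\min(1,t_+)$. A *spline* is a piecewise polynomial on a uniform square grid, given by the list of its rational coefficients. The standing assumptions are:

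- A rational $\alpha>0$ and an integer $\nu\ge1$ are fixed.
- A spline $\psi_0\ge0$ of mesh size $1/4$ is fixed, which vanishes on $[-\frac34,\frac34]^2$, is positive on $\partial\Omega$, and has $\|\psi_0\|_{C^\nu}\le\frac12$. We put $\varepsilon_0=\frac12\min_i\min_{\overline\Omega}(G\chi_{B_i}+\psi_0)>0$.
- The target $y_d$ and the obstacle $\psi$ are splines of $C^\nu(\overline\Omega)$-norm at most one.
- $G\chi_{B_i}\ge\psi+\varepsilon_0$ on $\overline\Omega$ for $i=1,2$.

Constants $C$, and those implicit in $O(\cdot)$, depend at most on $\alpha$, $\nu$ and $\psi_0$.

Let $U_i=\{u_i\in L^2(\Omega): 0\le u_i\le\chi_{B_i}\}$. We identify $(u_1,u_2)$ with $u=u_1+u_2$. The state is $y=Gu$, and player $i$ solves

$$\min_{u_i\in U_i}\ J(u):=\tfrac12\|Gu-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{s.t.}\quad Gu\ge\psi\ \text{ on }\Omega_i. \tag{2.1}$$

In the *shared game*, $\Omega_i=\Omega$. This is problem (2.1) of [10] for two players, and our last assumption implies the condition SUFR used there. In the *territorial game*, $\Omega_i=B_i$.

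**Definition 2.1 (Approximate Equilibrium).** A pair $u\in U_1\times U_2$ is an *$\varepsilon$-equilibrium* if $Gu\ge\psi-\varepsilon$ on $\Omega$ and, for $i=1,2$,

$$J(u)\le J(u_i'+u_{-i})+\varepsilon\quad\text{for all }u_i'\in U_i\text{ with }G(u_i'+u_{-i})\ge\psi\text{ on }\Omega_i.$$

For $\varepsilon=0$ we speak of an *equilibrium*.

Every territorial $\varepsilon$-equilibrium is an $\varepsilon$-equilibrium of the shared game, since the latter admits fewer deviations.

The input of the computational problem consists of $y_d$, $\psi$ and the integer $1/\varepsilon$ in unary. The standing assumptions are promised and need not be checked. The output is an $\varepsilon$-equilibrium that is piecewise constant, with rational values, on a uniform grid. The following upper bounds come from the penalty method of [10].

**Proposition 2.2 (Existence and Upper Bounds).** *In both games, finding an $\varepsilon$-equilibrium is in PPAD, and weak limits of $\varepsilon$-equilibria as $\varepsilon\to0$ are equilibria. In particular, equilibria exist. In the shared game an $\varepsilon$-equilibrium can be found in polynomial time.*

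*Proof.* For $\gamma\ge1$ let $J_i^\gamma(u)=J(u)+\frac\gamma2\|(\psi-Gu)_+\|^2_{L^2(\Omega_i)}$. Its gradient in $u_i$ is $\alpha u-p(u)$, where

$$p(u)=G\big(y_d-Gu+\gamma\chi_{\Omega_i}(\psi-Gu)_+\big)\quad\text{on }B_i.$$

Since $G$ maps $L^\infty(\Omega)$ boundedly into the Lipschitz functions, $p(u)$ has Lipschitz norm $O(\gamma)$ on each half.

Take a grid of mesh size $\tau$ that resolves the interface. On each cell let $\Psi(u)=[\bar p/\alpha]$, where $\bar p$ is the cell average of $p(u)$. Then $\Psi$ is a self-map of the cube of piecewise constant controls. If $\|u-\Psi(u)\|_\infty\le\tau$, then $|u-[p(u)/\alpha]|\le C\gamma\tau$. The projection inequality and convexity give

$$J_i^\gamma(u)\le J_i^\gamma(u_i'+u_{-i})+C\gamma^2\tau\quad\text{for all }u_i'\in U_i.$$

If $\gamma^2\tau\le1$, the choice $u_i'=\chi_{B_i}$ bounds the penalty term by $C$. As $\psi-Gu$ is uniformly Lipschitz, $\psi-Gu\le C\gamma^{-1/4}$ follows. Hence $u$ is an $\varepsilon$-equilibrium for suitable $\gamma=O(\varepsilon^{-4})$ and $1/\tau=O(\varepsilon^{-9})$.

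Discretizing $G$ on a polynomially finer grid approximates $\Psi$ within $\tau/2$ by a map that is computable in polynomial time and has a polynomial Lipschitz constant. Finding approximate fixed points of such maps is in PPAD [8, 17]. In the shared game, $J_1^\gamma=J_2^\gamma$ is strongly convex with condition number $O(\gamma)$, so the projected gradient method finds $u$ in polynomial time.

Finally, let $u^n\rightharpoonup u$ be $\varepsilon_n$-equilibria with $\varepsilon_n\to0$. The potentials $Gu_i^n$ converge uniformly, so $Gu\ge\psi$. If $u_i'$ is feasible against $u_{-i}$ and $0<t<1$, then $(1-t)u_i'+t\chi_{B_i}$ is feasible against $u^n_{-i}$ for large $n$. In the resulting inequality, cancel $\frac\alpha2\|u_{-i}^n\|^2$, use weak lower semicontinuity, and let $t\to0$. This is the argument of [10, Theorem 2.6]. □

Our main results are proved in Section 5.

**Theorem 2.3 (Complexity of Territorial Equilibria).** *Under the standing assumptions, for every fixed $\alpha$ and $\nu$, finding an $\varepsilon$-equilibrium of the territorial game is PPAD-complete.*

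**Theorem 2.4 (Selection in the Shared Game).** *Under the same assumptions, let the input also contain finitely many rational points $x^j\in\Omega$ and rational numbers $\bar y_j$. It is NP-hard to distinguish between the following cases:*

1. *The shared game has an equilibrium with $y(x^j)\le\bar y_j$ for all $j$.*
2. *It has no $\varepsilon$-equilibrium with $y(x^j)\le\bar y_j+\varepsilon$ for all $j$.*

**Remark 2.5.** By the proof of Proposition 2.2, it is also PPAD-hard to solve the penalized and discretized territorial system $u=\Psi(u)$ to accuracy $\tau$. Thus, unless PPAD is solvable in polynomial time, no globalized Newton, path-following or multigrid method can always do so with a number of bit operations polynomial in $\gamma$, $1/\tau$ and the size of the data. These are worst-case statements. Our instances have very fine structure, and we make no claim about typical data.

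## 3 Networks on a Lattice

A *site* is a point of $(\mathbb Z+\frac12)\times\mathbb Z$. Sites at distance one are *adjacent*, and sites are colored *even* and *odd* like a checkerboard. Those with $|x_1|=\frac12$ are *border sites*.

**Definition 3.1 (Network).** A network is a finite set of gates $k$. Each gate has a threshold $\theta_k\in[0,30]$, an odd site $s_k$ (its *sensor*), and an adjacent even site $d_k$ (its *driver*) on the same side of the interface. All these sites are distinct. We write $j\to k$ if $j\ne k$ and $d_j$ is adjacent to $s_k$. A vector $\xi\ge0$ is an *$\eta$-solution* if

$$\Big|\xi_k-\Big(\theta_k-\sum_{j\to k}\xi_j\Big)_+\Big|\le\eta\quad\text{for all }k.$$

With equal thresholds and an arbitrary digraph, this is the public goods equation of [18].

A *formula* is an expression tree in nonnegative variables, built from at least one of the operations $(\theta-a)_+$ and $(\theta-a-b)_+$ with $\theta\in[0,10]$. For instance,

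$$\min(10,a+b)=(10-(10-a-b)_+)_+,\qquad [a-\theta]=(1-(\theta+1-a)_+)_+\quad(0\le\theta\le9),$$

and $[\theta-a]=[(\theta-a)_+]$ are formulas. So are $[4a-1]$, $[4a-2]$ and $[2-4a-4b]$.

**Lemma 3.2 (Layout).** *Let $F_1,\dots,F_n$ be formulas in $n$ variables, of total length at most $N$, with $N$ large. In polynomial time one can construct a network, gates $k_1,\dots,k_n$, and integers $N\le H\le K\le N^{C}$ with the following properties.*

*(a) The number of gates and the absolute values of all coordinates are at most $K$.*

*(b) Every gate has at most two predecessors and two successors. The gates on either side of the interface form a forest.*

*(c) Occupied border sites on the same side are at least $H$ apart. Their number, multiplied by $K/H^2$, is $O(1/N)$.*

*(d) Every gate is a wire gate, with one predecessor and threshold $30$, or has distance at least $H/2$ from the interface.*

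*(e) If $\eta\le K^{-5}$, every $\eta$-solution satisfies $|\xi_{k_j}-F_j(\xi_{k_1},\dots,\xi_{k_n})|\le K^4\eta$ for all $j$.*

*The constants in the formulas appear as thresholds and do not affect the positions of the gates.*

*Proof.* Consider programs that act on an ordered row of registers by three operations:

- replace $a$ by $(\theta-a)_+$;
- replace $a$ by two copies of $(\theta-a)_+$;
- replace neighbors $a,b$ by $(\theta-a-b)_+$.

With $\theta=30$, the first two operations together duplicate any value in $[0,30]$. Neighbors $a,b\in[0,15]$ can be exchanged as in the Boolean crossover [16]: with $e=30-a-b$,

$$(a,b)\mapsto(a,a,b,b)\mapsto(a,e,b)\mapsto(a,e,e,b)\mapsto(30-a-e,\,30-e-b)=(b,a).$$

We may assume that every variable $a$ occurs in some formula, by adding a summand $(0-a)_+$. A program of polynomial length then copies and sorts the inputs into the order of the leaves and evaluates the formulas.

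Join the $j$th output to the $j$th input. This gives a plane digraph in an annulus, whose vertices are the operations and whose edges we call wires. Lay the annulus along a closed curve that zigzags down the interface and returns by one wide arc, so that it crosses the interface between any two operations. Each side now contains disjoint arcs and tripods that end on the interface, and each of these components contains at most one operation.

Let $N_0\ge N$ be a polynomial bound for the number of crossing points, and put $H=N_0^4$. Move the $q$th crossing point from below to row $2qH$ or $2qH+1$. Choose the row so that the wire crosses from an even to an odd site. Draw a component with extreme endpoints $q<q'$ as horizontal legs joined by a vertical bar, at distance $2(q'-q)H+\frac12$ or $2(q'-q)H+\frac32$ from the interface. For a tripod, choose the distance so that the junction is odd if two wires merge and even if a wire splits. Nested components have shorter spans, so different components on one side stay at least $H$ apart.

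Pair each odd site with its successor to form a gate. An operation is assigned to the gate containing its junction or, if it has one input and one output, to a gate on its bar. All other gates are wire gates. A rectangular detour of height one and width two in the middle of a leg adds exactly one gate. We use such detours to give every wire an even number of wire gates. The drawing is an induced subgraph of the lattice, so $\to$ is the intended relation. Properties (a)–(d) hold with a suitable $K=O(N_0^2H)$.

Let $k_j$ be the last operation of $F_j$. In an $\eta$-solution we have $\xi_k\le\theta_k+\eta$, so each wire transmits its value with error $O(K\eta)$. A duplication or exchange has a bounded number of operations, and hence reproduces its actual inputs with error $O(K\eta)$. Each leaf therefore receives its variable with error $O(K^2\eta)$. In particular, all exchanged values stay below $15$. In an expression tree these errors add, giving a total of $O(K^3\eta)$. This proves (e). □

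## 4 A Screened Laplacian

Fix a network from Lemma 3.2. All assertions below are for sufficiently large $N$, which is no restriction since $N$ is only an upper bound. Let $\ell$ be the least even integer with

$$T:=e^{\pi\ell}\ge K^{20},\qquad\text{and put}\qquad M=\lceil T^2\rceil,\quad R=\ell M,\quad Q=R\,\Omega .$$

We enlarge the lattice by the factor $\ell$. The *streets* $\Sigma$ are the points at distance less than $\frac12$ from a horizontal or vertical line through a site. The *wall* is $W=[-R/2,R/2]^2\setminus\Sigma$. Divide $W$ into squares of side $h$, and call their centers *pins*. Here $h$ is the largest power of two below $T^{-C_0}$, with $C_0$ fixed in Lemma 4.1.

The set $V$ of *nodes* consists of the pins $P$, the sensors $S$ and the drivers. Thus $|V|\le T^C$. A subscript $i$ restricts these sets to the side of player $i$. A node $v$ has a position $x_v$, a closed disc of radius $\rho$ about $x_v$, and a marked point $z_v=x_v+(\rho,0)$.

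The radius $\rho$ is the largest power of two below $T^{-C_1}$. A quantity is *negligible* if it is bounded by $\rho T^C$ with $C$ independent of $C_1$. We write $\approx$, $\lesssim$, $\gtrsim$ for relations that hold up to negligible terms. Only finitely many such estimates occur. We choose $C_1$ last, so that all negligible quantities are below $T^{-10}$ and $\rho\le h^2$. For large $N$ we also have $\rho\ge e^{-T}$.

For $A\subset P$, let $g^A$ be the Green's function of $Q$ with the discs of $A$ removed. By domain monotonicity,

$$0\le g^A(x,x')\le\frac1{2\pi}\log\frac{3R}{|x-x'|},\qquad\text{so}\quad g^A(x,x')\le C\ell\ \text{ if }|x-x'|\ge h/4. \tag{4.1}$$

For $A=P_1,P_2,P$, let $Q_A$ be the closure of $RB_1$, $RB_2$, $Q$, respectively.

**Lemma 4.1 (Screening).** *The constant $C_0$ can be chosen so that the following holds. Let $A\in\{P_1,P_2,P\}$, and start Brownian motion at $x\in Q_A$, killed on $\partial Q$ and on the discs of $A$.*

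*(i) If $x\in W$ and $|x|_\infty\le R/3$, it reaches distance $\frac14$ from $x$ alive with probability at most $T^{-10}$.*

*(ii) If $|x|_\infty\le R/4$ and $0\le t\le5\ell$, it reaches sup-distance $t$ from $x$, alive and without leaving $Q_A$, with probability at most $Ce^{-\pi t}$.*

*Proof.* (i) Every point of $W\cap Q_A$ is within $h/\sqrt2$ of a pin of $A$. The path hits the disc of that pin before reaching distance $h$ from the pin with probability at least $\log\sqrt2/\log(h/\rho)\ge1/(3T)$. Repeat this $\lceil T\rceil$ times. A path starting at the center of a disc of radius $4hT$ in $W\cap Q_A$ is then killed in that disc with probability at least $\frac14$.

For $32hT\le t\le\frac18$, the set $W\cap Q_A$ contains a quarter of the disc $B(x,2t)$. By scaling, a path from $\partial B(x,t)$ reaches depth $t/8$ in this quarter before leaving $B(x,2t)$ with probability bounded below. Each dyadic annulus in this range therefore kills the path with probability bounded below. The survival probability is at most $C(hT)^{1/C}$, and (i) follows for large $C_0$.

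(ii) Paths that touch $W$ before reaching distance $t-\frac14$ contribute at most $T^{-10}\le e^{-\pi t}$. The others advance by $t-\frac14$ inside $\Sigma$ in a coordinate direction, say to the right. Apart from at most six gaps of length at most one, they cross at most six intervals $(a,a+s)$ over which $\Sigma$ consists of horizontal strips of width one.

In such a strip, separation of variables bounds the probability of advancing by $s$ in a given direction by $C'e^{-\pi s}$. Fix $s_0$ with $C'e^{-\pi s_0}\le\frac12$. For $s>s_0$, let $q$ be the supremum, over starting points with $x_1=a+s_0$, of the probability of reaching $x_1=a+s$ inside $\Sigma$. A path that first returns to $x_1=a$ must visit the starting line again. Hence

$$q\le C'e^{-\pi(s-s_0)}+q/2 .$$

Thus each interval is crossed with probability at most $Ce^{-\pi s}$. The strong Markov property multiplies these bounds. □

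Stopping at distance $t-\frac14$ and using (4.1), we obtain

$$g^A(x,x')\le C\ell e^{-\pi t}\quad\text{for }1\le t\le\min(5\ell,|x-x'|_\infty), \tag{4.2}$$

provided $|x|_\infty\le R/4$ and $x+[-t,t]^2\subset Q_A$.

Let $\varphi_v\in H^1_0(Q)$ equal one on the disc of $v$, vanish on all other discs, and be harmonic elsewhere. The capacitance matrix $L_{vv'}=\int\nabla\varphi_v\cdot\nabla\varphi_{v'}$ is symmetric and positive definite. Its entry $L_{vv'}$ is the mass of $-\Delta\varphi_{v'}$ on the circle of $v$. By the maximum principle, its off-diagonal entries are nonpositive and its row sums are nonnegative. The Dirichlet principle gives $L_{vv}\le2\pi/\log(h/2\rho)\le1$.

For $A\subset V$, let $\Gamma^A$ be the inverse of the restriction of $L$ to $V\setminus A$, extended by zero, and let $\Gamma=\Gamma^\emptyset$. These matrices are nonnegative and decrease entrywise as $A$ grows. For $v\notin A$ we have $\Gamma^A_{vv}\ge1/L_{vv}\ge1$. The sign properties of $L$ give

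$$\Gamma(e_v-\beta)=\Gamma^Ae_v,\qquad\beta\ge0,\quad\operatorname{supp}\beta\subset A,\quad\textstyle\sum\beta\le1, \tag{4.3}$$

where $e_v$ is the unit vector and $\beta:=e_v-L\Gamma^Ae_v$. We call $\beta$ the *sweep* of $v$ onto $A$.

Suppose $A=P_i\cup S'$ with $S'\subset S_i$. Then $\Gamma^Ae_v=\Gamma^{P_i}(e_v-\beta)$ vanishes on $S'$, so

$$\beta_s\le\Gamma^{P_i}_{sv}/\Gamma^{P_i}_{ss}\quad(s\in S'),\qquad\text{with equality if }S'=\{s\}. \tag{4.4}$$

**Lemma 4.2 (The Potential Matrix).** *For $A\in\{\emptyset,P_1,P_2,P\}$ and $v,v'\notin A$,*

$$\Gamma^A_{vv'}\approx g^A(x_v,z_{v'}),\qquad\Gamma^A_{vv'}\le T. \tag{4.5}$$

*Put $\kappa=\Gamma^P_{s_1s_1}$ and $\mu=\Gamma^P_{s_1d_1}$. Then $\mu\ge1/(CT)$. If $A\ne\emptyset$, then for occupied sites $v\ne v'$, sensors $s$ and drivers $d$ in $Q_A$,*

$$\Gamma^A_{vv}=\kappa+O(\ell/T),\qquad\Gamma^A_{vv'}=O(\ell/T),\qquad\Gamma^A_{sd}/\mu=\mathbf 1_{\{s,d\text{ adjacent}\}}+O(\ell/T). \tag{4.6}$$

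*The last estimate has an additional error $O(H^{-2})$ if $A=P_i$ and both $s$ and $d$ are border sites.*

*Proof.* The function $\sum_v\Gamma^A_{vv'}\varphi_v$ is the $g^A$-potential of a signed measure on the circles of $V\setminus A$. This measure has mass one on the circle of $v'$ and mass zero on each other circle. Its total variation is at most $2|V|\max\Gamma^A$.

On each of these circles, $g^A(x_v,\cdot)$ has oscillation $O(\ell\rho/h)$. This follows from (4.1) and the gradient estimate on the concentric disc of radius $h/2$, after subtracting the fundamental solution on the circle of $v$ itself. Evaluating the potential at $x_v$ gives

$$|\Gamma^A_{vv'}-g^A(x_v,z_{v'})|\le C|V|\,\ell\,(\rho/h)\max\Gamma^A .$$

Since $g^A(x_v,z_{v'})\le T/2$, this proves (4.5). For $v\neq v'$, it also allows us to replace $z_{v'}$ by $x_{v'}$.

Next let $A=P$. For a site $x$, let $g_0$ be the Green's function of $\Sigma\cap(x+(-2\ell,2\ell)^2)$ with pole $x$. The difference $g^P(\cdot,x)-g_0$ is harmonic in this domain. Its boundary values are $O(\ell T^{-2})$ by Lemma 4.1(i), (4.1) and (4.2).

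Up to translation, $g_0$ does not depend on $x$. By symmetry it takes the same value at the four adjacent sites. Comparison with the Green's function of a rectangle of width one and length $4\ell$ bounds this value below by $e^{-\pi\ell}/C$. A sensor and a driver that are not adjacent have opposite parity, and hence sup-distance at least $2\ell$. Together with (4.2), this proves all assertions for $A=P$.

Now let $A=P_1$, the case $P_2$ being symmetric. For $x,x'$ on the left, the difference $g^{P_1}(x,x')-g^P(x,x')$ is nonnegative. It is at most the expectation of $g^{P_1}(\cdot,x')$ at the first visit of the killed motion from $x$ to the interface. By Lemma 4.1(ii) and (4.2), it is therefore at most $C\ell e^{-\pi(t+t')}$, where $t=\min(|x_1|,5\ell)$ and $t'=\min(|x_1'|,5\ell)$. For sites and their marked points this is always $O(\ell/T)$. It is $O(\ell/T^2)$ unless both sites are border sites.

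It remains to treat two border sites $s,d$. Stop the motion from $s$ at the interface or at sup-distance $5\ell$, and then do the same from $d$. This yields

$$g^{P_1}(x_s,x_d)\le CT^{-1}\sup g^{P_1}(x,x')+C\ell T^{-5}. \tag{4.7}$$

The supremum is over interface points within $5\ell$ of $s$ and $d$, so $|x-x'|\ge H\ell/2$.

Let $\mathcal O=(-2\ell,R/5)\times(-R/5,R/5)$. Its Green's function at $(x,x')$ is at most that of the half-plane $x_1>-2\ell$, which equals

$$\frac1{4\pi}\log\Big(1+\frac{16\ell^2}{|x-x'|^2}\Big)=O(H^{-2}).$$

The motion from $x$ leaves $\mathcal O$ through one of the three distant sides with probability $O(\ell/R)=O(T^{-2})$. For the left side, fix a large constant $t_0$. Let $q$ be the supremum, over starting points in $\mathcal O$ with $x_1=-t_0$, of the probability of leaving through that side alive. Splitting at a return to the interface, Lemma 4.1(ii) gives $q\le CT^{-2}+q/2$.

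Hence $g^{P_1}(x,x')\le CH^{-2}+C\ell T^{-2}$. Inserting this into (4.7) completes the proof. □

By (4.5), $\Gamma$ can be computed up to negligible errors in polynomial time from the Green's function of a square. The same holds for $\kappa$ and $\mu$, because $\|\Gamma^{-1}\|_\infty\le2$ and $\|\Gamma^P\|_\infty\le T|V|$.

## 5 The Reduction

We first describe a finite game in which player $i$ places masses $m_v\ge0$ at the nodes of $V_i$. Put

$$w=\Gamma(m-M\mathbf 1_P),\qquad r_p=w_p\ \ (p\in P),\qquad r_{s_k}=w_{s_k}-\theta_k,\qquad\xi_k=\mu m_{d_k}.$$

The constraints are $r_v\ge0$ for $v\in P\cup S$. We write them as $(\Gamma m)_v\ge\psi_v$, which defines numbers $\psi_v\in[0,T^C]$.

Define weights by $\omega_j=1+\sum\omega_k$, the sum being over the successors of $j$ on the same side. By Lemma 3.2(b), they are well defined and $1\le\omega_j\le K$. The cost of player $i$ is

$$\Phi_i(m)=M\sum_{p\in P_i}w_p+\sum_{k:\,s_k\in S_i}\Big(\omega_k\,\mu m_{d_k}+\big(\omega_k+\tfrac14\big)\kappa m_{s_k}\Big).$$

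Thus slack at a pin is expensive, and a sensor is served slightly more cheaply by its driver than by mass at the sensor itself. For $v\in V_i$, let $c_v$ be the coefficient of $m_v$ in $\Phi_i$. Then $T^{-2}\le c_v\le T^C$.

We now divide all positions by $R$, which leaves Green's functions unchanged, and keep the names $x_v,z_v$. Let $\delta=\rho^2/R$. Fix a $C^{\nu+2}$ spline $\zeta$ on the integer grid with $\chi_{[-1,1]^2}\le\zeta\le\chi_{[-2,2]^2}$, and write $\zeta_x=\zeta((\cdot-x)/\delta)$. With $b(x)=(1-x_1^2)(1-x_2^2)$, define

$$c=\delta^{-1}b\Big(1-\sum_{v\in V}\zeta_{z_v}\Big)+\sum_{v\in V}c_v\zeta_{z_v},\qquad\sigma=\delta^{\nu+12},$$

$$y_d=\delta^{\nu+4}\Delta c,\qquad\psi=\sigma\sum_{v\in P\cup S}\psi_v\zeta_{x_v}-\psi_0,\qquad\varepsilon=\delta^{2\nu+17}. \tag{5.1}$$

In these formulas we round $c_v$ and $\psi_v$ to nonnegative rationals with negligible error. This only adds negligible terms below.

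The functions $y_d$ and $\psi$ are splines of mesh size $\delta$, and they are computable in polynomial time. Moreover, $\|y_d\|_{C^\nu}\le C\delta$ and $\|\psi+\psi_0\|_{C^\nu}\le\delta$. The standing assumptions therefore hold, and $1/\varepsilon$ is polynomial in $N$.

To a control $u$ we associate the masses

$$m_v=\sigma^{-1}\int_{Z_v}u,\qquad Z_v=z_v+[-2\delta,2\delta]^2 .$$

**Lemma 5.1 (Passage to the Finite Game).** *Let $u$ be an $\varepsilon$-equilibrium of either game with data (5.1). Then $\sum m_v\le T^C$, $y(x_v)/\sigma\approx(\Gamma m)_v$ for all $v\in V$, and $r\gtrsim0$.*

*Suppose that $m'\ge0$ differs from $m$ only on $V_i$, has entries at most $T^C$, and satisfies $r_v(m')\gtrsim0$ for all $v\in P\cup S$ with $x_v\in\Omega_i$. Then $\Phi_i(m)\lesssim\Phi_i(m')$.*

*Proof.* Write $u=\sigma f$. Since $c$ vanishes on $\partial\Omega$,

$$J(\sigma f)=\text{const}+\sigma\delta^{\nu+4}\Big(\int cf+\frac{\delta^8}2\big(\|Gf\|^2+\alpha\|f\|^2\big)\Big).$$

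Given masses $0\le m'_v\le T^C$ on $V_i$, spread each uniformly over $z_v+[-\delta,\delta]^2$, and call the resulting density $f'$. Then $f'\le\delta^{-3}b$ and $\sigma f'\in U_i$. Since $-\Delta b\ge b$, we have $Gb\le b$, and thus

$$\|G(f'+f_{-i})\|^2-\|Gf_{-i}\|^2+\alpha\|f'\|^2\le C\delta^{-6}\Big(1+\int bf_{-i}\Big).$$

Also $\|Gf\|\ge\|Gf_{-i}\|$ by positivity. Whenever $\sigma f'$ is a feasible deviation, it follows that

$$\int cf_i\le\sum_{v\in V_i}c_vm_v'+2\delta+\delta\int bf_{-i}. \tag{5.2}$$

The kernel $G$ is bounded below by a positive constant when both arguments lie in $[-0.6,0.6]^2$. Outside this square, $\psi\le0$. A single mass $C\max\psi_v$ is therefore feasible against any opponent. Use it in (5.2), add over $i$, and absorb the last term by means of $c\ge T^{-2}b$. This gives $\int cf\le T^C$. Since $c\ge c_v$ on $Z_v$ and $c=b/\delta$ outside these squares,

$$\sum_{v\in V_i}c_vm_v\le\int cf_i,\qquad\sum_vm_v\le T^C,\qquad\int_{\Omega\setminus\bigcup Z_v}bf\le\delta T^C .$$

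Let $x\in\operatorname{supp}\zeta_{x_v}$. On $Z_{v'}$ we have $G(x,\cdot)=G(x_v,z_{v'})+O(\rho)\approx\Gamma_{vv'}$. Comparison with the superharmonic function $b$ gives $\min(G(x,\cdot),T)\le CTb$ on $\Omega$. Finally, $\int(G(x,\cdot)-T)_+\le Ce^{-4\pi T}$, while $f\le1/\sigma$. Hence the mass outside $\bigcup Z_{v'}$ has negligible potential at $x$, and

$$Gf_j(x)\approx\sum_{v'\in V_j}\Gamma_{vv'}m_{v'}\qquad(j=1,2). \tag{5.3}$$

This proves the first assertions.

Formula (5.3) holds equally for $f'$ and $m'$. So the density of a vector $m'$ as in the statement violates the scaled state constraint of player $i$ at most negligibly. Adding a negligible mass at one node of $V_i$ makes it feasible. Now (5.2) gives $\Phi_i(m)\lesssim\Phi_i(m')$. □

**Proposition 5.2 (Simulation).** *Let $u$ be an $\varepsilon$-equilibrium of the territorial game with data (5.1). Then $w\approx0$ on $P$, $m\approx0$ on $S$, and $\xi$ is an $O(K\ell/T)$-solution of the network.*

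*Proof.* *Step 1: Complementarity.* For a node $v\in V_i$, let $\bar v=s_k$ if $v=d_k$, and $\bar v=v$ otherwise. We claim that

$$\min(m_v,r_{\bar v})\approx0. \tag{5.4}$$

Let $\beta$ be the sweep of $v$ onto $A=(P_i\cup S_i)\setminus\{\bar v\}$, and put

$$m'=m-t(e_v-\beta),\qquad t=\min\big(m_v,(r_{\bar v})_+/T\big).$$

By (4.3), $w$ decreases by $t\Gamma^Ae_v$. This vanishes on $A$ and is at most $tT$ at $\bar v$, so Lemma 5.1 applies. It suffices to show that $\Phi_i$ drops by at least $t\mu/8$, for then $t$ is negligible.

- If $v$ is a pin, the drop per unit of $t$ is at least $M\Gamma^A_{vv}-2K\kappa\ge M-2KT\ge1$.
- If $v$ is a sensor, (4.4) and (4.6) bound it below by $\kappa\big(\frac54-O(K^2\ell/T)\big)\ge1$.
- If $v=d_j$, the same estimates bound it below by
$$\mu\Big(\omega_j-\sum_{j\to k,\ s_k\in S_i}\big(\omega_k+\tfrac14\big)-O(K^2\ell/T)-O(1/N)\Big)\ge\mu\big(\tfrac12-o(1)\big).$$
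Here $O(1/N)$ accounts for the border sites, by Lemma 3.2(c).

This proves (5.4).

*Step 2: The wall is grounded.* The vector $\tilde w=w-\Gamma^Pm$ equals $w$ on $P$ and satisfies $L\tilde w=0$ off $P$. The discrete maximum principle gives

$$\min(0,\min_Pw)\le\tilde w\le\max(0,\max_Pw). \tag{5.5}$$

Since $w\gtrsim0$ on $P$, we obtain

$$\Gamma^P_{s_kd_k}m_{d_k}+\Gamma^P_{s_ks_k}m_{s_k}\lesssim w_{s_k}. \tag{5.6}$$

By (5.4), either both masses are negligible or $w_{s_k}\le31$. In both cases

$$\xi_k\le C,\qquad m_{s_k}\le C,\qquad\text{and hence}\quad\sum_{v\notin P}m_v\le CKT\le M/2. \tag{5.7}$$

Let $\beta^v$ be the sweep of $v$ onto $P$. At a pin $p$,

$$(L\tilde w)_p=m_p-M+\sum_{v\notin P}m_v\beta^v_p. \tag{5.8}$$

Suppose that $\max_Pw$ is positive and attained at $p$. By (5.5), $\tilde w$ is maximal at $p$, so the left side of (5.8) is nonnegative. Thus $m_p\ge M/2$, and (5.4) gives $w_p\approx0$. Therefore $w\approx0$ on all of $P$.

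*Step 3: The sensors carry no mass.* In this step we use only (5.7), the bound $\max_P|w|\le1$, and Lemma 5.1. The left side of (5.8) is at most $2$ in absolute value, so $m_p\ge M/3$ for every pin.

Let $s_k\in S_i$, and let $\beta$ be the sweep of $d_k$ onto $P_i\cup\{s_k\}$. We reverse it:

$$m'=m+t(e_{d_k}-\beta)\ge0,\qquad t=\min\big(M/3,\ m_{s_k}/\beta_{s_k}\big).$$

This lowers $w$ nowhere and leaves it unchanged on $P_i$. By (4.4) and (4.6), $\kappa\beta_{s_k}=\mu(1+O(\ell/T))$. Hence $\Phi_i$ drops by $t\mu\big(\frac14-O(K\ell/T)\big)$. It follows that $t$, and with it $m_{s_k}$, is negligible.

From (4.6) and (5.5) we now get

$$w_{s_k}=\xi_k+\sum_{j\to k}\xi_j+O\big(K\ell/T+\max_P|w|\big),\qquad\frac{\mu}{\kappa}w_{d_k}=\xi_k+o(1). \tag{5.9}$$

To conclude, note that

$$\xi_k-\Big(\theta_k-\sum_{j\to k}\xi_j\Big)_+=\min\Big(\xi_k,\ \xi_k+\sum_{j\to k}\xi_j-\theta_k\Big). \tag{5.10}$$

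By (5.9) and Step 2, the right side equals $\min(\xi_k,r_{s_k})+O(K\ell/T)$. The assertion follows from (5.4) with $v=d_k$. □

*Proof of Theorem 2.3.* Membership is contained in Proposition 2.2. For hardness we use Pure-Circuit, which is PPAD-complete [6, Theorem 2.1]. An instance has $n$ variables, each the output of exactly one gate. One seeks values in $\{0,1,\bot\}$ that satisfy all gates, which are of two types.

- A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

To the output of a NOR gate with inputs $a,a'$ assign the formula $[2-4a-4a']$. To the outputs of a PURIFY gate with input $a$ assign $[4a-1]$ and $[4a-2]$. Apply Lemma 3.2 and form the data (5.1).

By Proposition 5.2 and Lemma 3.2(e), any territorial $\varepsilon$-equilibrium yields in polynomial time nonnegative rationals $a_j\approx\xi_{k_j}$ with $|a_j-F_j(a)|\le\frac18$. Read $a_j\le\frac18$ as $0$, read $a_j\ge\frac78$ as $1$, and read all other values as $\bot$. The formulas then enforce the NOR conditions and the PURIFY condition for inputs in $\{0,1\}$. For an arbitrary input $a$, we have $[4a-1]=1$ if $a\ge\frac12$ and $[4a-2]=0$ if $a\le\frac12$. So one output always lies in $\{0,1\}$. □

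*Proof of Theorem 2.4.* Take a 3-SAT instance with variables numbered $1,\dots,n$. We use real variables $a_0,\dots,a_n$. For $j\ge1$ let

$$F_j=\big(1-(\vartheta_j-4a_j)_+\big)_+,\qquad\vartheta_j=\tfrac52 .$$

Give a positive literal the value $[4a_j-2]$ and a negative literal the value $[2-4a_j]$. Put

$$F_0=\Big[\sum_{\text{clauses}}\big(1-\text{sum of the values of its literals}\big)_+\Big].$$

If the instance is unsatisfiable, then $F_0\equiv1$, because the assignment "$a_j>\frac12$" violates some clause.

Form the network and the data (5.1), and let $\eta=T^{-1/2}$. We impose the bounds

$$w_p\le\eta\ \ (p\in P),\qquad w_{s_k}\le100\ \ (\text{all }k),\qquad w_{s_k}\le30+\eta\ \ (\text{wire gates}),\qquad\frac\mu\kappa w_{d_{k_0}}\le\frac12. \tag{5.11}$$

To express them through the state, we replace $w_v$ by $y(x_v)/\sigma-M(\Gamma\mathbf 1_P)_v$ and round the constants. By Lemma 5.1, this changes (5.11) only negligibly, as does a tolerance $\varepsilon$ in $y$.

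Suppose first that an $\varepsilon$-equilibrium of the shared game meets these bounds with tolerance $\varepsilon$. Then $\max_P|w|\le2\eta$, and (5.6) yields (5.7). The deviation in Step 3 lowers $w$ nowhere, so it is allowed in the shared game. Hence (5.9) holds. At wire gates, $|r_{s_k}|\le2\eta$.

Let $k$ be any other gate, on side $i$. By Lemma 3.2(d), we can apply Lemma 4.1(ii) $\lfloor H/20\rfloor$ times in succession, starting from its driver. For every node $v$ on the other side this gives

$$\Gamma^{P_i}_{vd_k}\lesssim C\ell\,(CT^{-5})^{\lfloor H/20\rfloor}\le\rho .$$

The sweep of $d_k$ in Step 1 therefore lowers $w$ only negligibly on the other side. Lemma 5.1 permits it in the shared game, so $\min(\xi_k,r_{s_k})\approx0$.

By (5.10), $\xi$ is an $O(\eta)$-solution. Also $\xi_{k_0}\le\frac12+o(1)$ by (5.9) and (5.11). Lemma 3.2(e) shows that $F_0\not\equiv1$, so the instance is satisfiable.

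Conversely, fix a satisfying assignment. Let $\vartheta_j$ depend affinely on $\lambda\in[0,1]$. It equals $\frac52$ at $\lambda=1$. At $\lambda=0$ it equals $0$ for true variables and $10$ for false ones. Only $\psi$ changes with $\lambda$, and it does so continuously.

For every $\lambda$, a territorial $\varepsilon$-equilibrium gives numbers $a_j=\xi_{k_j}$ with $|a_j-F_j(a)|\le\frac18$. For a true variable, $a_j=\frac34$ is impossible, since then $F_j=1$. For a false variable, $a_j=\frac14$ is impossible, since then $F_j=0$. At $\lambda=0$ we have $a_j\ge\frac78$ for true variables and $a_j\le\frac18$ for false ones.

Given $0<\varepsilon'\le\varepsilon$, let $\Psi_\lambda$ be the maps from Proposition 2.2 whose fixed points are territorial $\varepsilon'$-equilibria. Browder's theorem [3] states that, for a continuous family of self-maps of a cube, the set $\{(\lambda,u):\Psi_\lambda(u)=u\}$ has a connected subset meeting both $\lambda=0$ and $\lambda=1$. At $\lambda=1$ we thus find an $\varepsilon'$-equilibrium with $a_j\ge\frac34$ for true variables and $a_j\le\frac14$ for false ones.

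These inequalities survive weak limits. Letting $\varepsilon'\to0$, we obtain an exact territorial equilibrium that satisfies them. For it, $F_0(a)=0$, and so $\xi_{k_0}\le\frac18$. Proposition 5.2 and (5.9) give

$$w_{s_k}=\max\Big(\theta_k,\sum_{j\to k}\xi_j\Big)+O(K\ell/T),\qquad\xi_j\le30+O(K\ell/T).$$

Since $K\ell/T=o(\eta)$, all bounds (5.11) hold with margin at least $\eta/2$. A territorial equilibrium is an equilibrium of the shared game, so case 1 holds. □
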